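# Fixed divergences cannot exploit both structure and geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast model-based stochastic methods with a Bregman divergence can solve interpolation problems whose objective grows in a non-Euclidean norm. In Euclidean geometry, sharp growth makes these methods converge linearly. We prove that no divergence extends this to other geometries with dimension-free constants. On a high-dimensional $\ell_p$ ball with $1\le p<2$, every strictly convex distance-generating function needs $\Omega(\kappa^2\epsilon^{-(2-p)})$ iterations in the worst case to reach distance $\epsilon$ from the solutions, where $\kappa$ is the condition number. The bound holds for all stepsizes and all models that respect the lower bound on the loss, and the hard problem has two hinge losses. For $p>1$, the $p$-norm divergence attains it. For a general norm, we show that the slowdown is governed by the Banach–Mazur distance to Euclidean space, so that dimension-free linear convergence characterizes Hilbert spaces. Recentering the divergence restores linear convergence, which separates fixed and moving divergences exponentially.

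## 1 Introduction

We study the complexity of model-based methods for the problem

$$\text{minimize}\;\; F(x)=\mathbb E[f(x;S)]\quad\text{subject to}\;\; x\in\mathcal X, \tag{1}$$

in which each loss $f(\cdot;s)$ is convex and $\mathcal X\subset\mathbb R^n$ is closed and convex. Asi and Duchi [1] propose to sample $S_k$, build a model $f_{x_k}(\cdot;S_k)$ of the loss, and set

$$x_{k+1}:=\operatorname*{argmin}_{x\in\mathcal X}\Big\{f_{x_k}(x;S_k)+\frac1{\alpha_k}D_h(x,x_k)\Big\}, \tag{2}$$

where $D_h(x,y)=h(x)-h(y)-\langle h'(y),x-y\rangle$.

The two ingredients have different purposes. A good model gives linear convergence on *easy* problems, whose losses share a minimizer, provided the objective grows sharply [2]. A good divergence removes polynomial dependence on the dimension. The aim of iteration (2) is to obtain both benefits at once.

The linear rate in [1, Proposition 4] assumes growth measured by $D_h$ itself. In sparse and low-rank recovery, growth is instead measured by a norm [6]. Converting from the norm to the divergence, as in [1, Example 3], leaves only a polynomial rate. We ask whether this loss comes from the analysis, from the particular divergence, or from the method.

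### 1.1 Approach and Contribution

We show that the loss comes from the method. Suppose that $F$ grows as the $\rho$th power of the $\ell_p$ distance to the solution set, where $1<p<2$ and the dimension is large. The table gives iteration counts for reaching distance $\epsilon$, up to factors depending on $p$ and $\rho$.

| | sharp growth, $\rho=1$ | $\rho>1$ |
|---|---|---|
| every fixed divergence (Theorem 1) | $\Omega(\kappa^2\epsilon^{p-2})$ | $\Omega(\kappa^2\epsilon^{p-2\rho})$ |
| $p$-norm divergence (Proposition 1) | $O(\kappa^2\epsilon^{p-2})$ | $O(\kappa^2\epsilon^{p-2\rho})$ |
| recentered divergence (Proposition 2) | $O(\kappa^2\log\frac1\epsilon)$ | $O(\kappa^2\epsilon^{2-2\rho})$ |

The table also holds for $p=1$, with an extra factor $\log n$ in the upper bounds. Theorem 2 treats arbitrary norms: up to a logarithm, no divergence has a better uniform linear rate than the best quadratic. These two theorems allow any initial point, as does the guarantee in [1]. Theorem 3 shows that a polynomial lower bound persists when $h$ is tailored to the initial point.

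The main difficulty is that $h$ is arbitrary. It need not be separable, symmetric or twice differentiable, and it may depend on $n$, $\kappa$ and $\epsilon$. Our proof has two parts.

1. A Gaussian smoothing argument shows that every convex function on the $\ell_p$ ball has a long, thin Bregman ball whose width is comparable to $\epsilon$.
2. We place a narrow wedge across this ball and show that the iterates zigzag inside it. An area estimate in mixed primal–dual coordinates bounds their progress without any control on the Hessian of $h$.

### 1.2 Related work

Linear convergence under sharp growth goes back to Polyak [17], and projections with respect to $D_h$ go back to Bregman [5]. D'Orazio et al. [7] and Kunstner et al. [12] study mirror versions of the Polyak step. Linear rates for Bregman methods are known under growth conditions stated through the divergence [1, 4], or with instance-dependent constants [18]. Peyré [16] develops sublinear bounds with better constants.

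For particular kernels, slow convergence has been linked to the behavior of the kernel at the boundary of its domain [3, 15]. This leaves open whether another kernel avoids it. In the lower bound of Dragomir et al. [8], the adversary chooses the kernel. Levy and Duchi [14] prove lower bounds against all quadratic kernels. Here the method chooses any kernel, and the adversary moves second. The outcome contrasts with the universality theorem of Srebro, Sridharan and Tewari [19], by which some fixed divergence is nearly optimal for worst-case regret in very general geometries.

Results in the line of Kwapień's theorem [13] show that two-sided quadratic bounds on a divergence force Hilbertian geometry. That obstructs the standard *proof* of linear convergence, but gives no lower bound on iterations. We borrow sections of convex functions and the partial Legendre transform from the study of the Monge–Ampère equation (see [9] for background). Restarting mirror descent at a new center is a known device [11, 6], and Proposition 2 is a short adaptation of it.

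**Notation** We write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|$, and measure $\operatorname{dist}$ in $\|\cdot\|$. The second difference of $h$ is $\Delta_h(x;v)=h(x+v)+h(x-v)-2h(x)$. The letters $c,C$ denote positive numerical constants, and $c_\rho$ depends only on $\rho$. We do not optimize constants.

## 2 Models and divergences

Throughout, $\mathcal X$ is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^n$.

**Problems:** For $\kappa,\rho\ge1$, the class $\mathcal P(\kappa,\rho)$ contains the problems (1) whose losses are nonnegative, convex and 1-Lipschitz on $\mathbb R^n$, for which $\mathcal X^\star=\{x\in\mathcal X:F(x)=0\}$ is nonempty and

$$F(x)\ge \operatorname{dist}(x,\mathcal X^\star)^\rho/\kappa\quad\text{for all }x\in\mathcal X .$$

These problems are easy in the sense of [1, Definition 4.1]. We count iterations by

$$T_\epsilon:=\min\{k\ge0:\operatorname{dist}(x_{k+1},\mathcal X^\star)\le\epsilon\}.$$

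**Models:** On this class, the conditions of [1] take the following form.

- (C.i) The model $f_x(\cdot;s)$ is convex and subdifferentiable.
- (C.ii) It lies below $f(\cdot;s)$ and agrees with it at $x$.
- (C.iii) Its subgradients at $x$ belong to $\partial f(x;s)$.
- (C.iv) It is nonnegative.

Examples are the exact model and the truncated model $[f(x;s)+\langle f'(x;s),\cdot-x\rangle]_+$.

**Divergences:** We call $h$ *admissible* if it is continuous and strictly convex on $\mathcal X$, and is either differentiable on $\mathcal X$ or essentially smooth. In the latter case the iterates stay in the interior.

**Runs:** A *run* is any sequence produced by (2) with models satisfying (C.i)–(C.iv), arbitrary stepsizes $\alpha_k\in(0,\infty]$, and an arbitrary sequence of samples. The value $\alpha_k=\infty$ means Bregman projection onto the zero set of the model in $\mathcal X$.

When $h$ is 1-strongly convex, runs include mirror descent with any stepsize $\alpha_k\le f(x_k;S_k)/\|f'(x_k;S_k)\|_*^2$, because such a step never reaches the region where the truncation acts.

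## 3 Lower bounds for every divergence

A standard divergence already shows the source of the slowdown.

**Example 1** (cheap and expensive directions): Let $h(x)=\|x\|_p^p$ with $1<p<2$, and let $x$ have $d$ coordinates equal to $\epsilon\approx d^{-1/p}$. On these coordinates the Hessian is a multiple of the identity, and it stays so, up to constants, under steps of length $\epsilon/2$. A step along one coordinate therefore costs about $d^{2/p-1}\approx\epsilon^{p-2}$ times as much as a diagonal step of the same $\ell_p$ length. If each loss can be reduced by a diagonal step, the method oscillates along the diagonal and barely corrects an error in a single coordinate. $\diamond$

### 3.1 The $\ell_p$ geometries

Our main result is that no choice of $h$ removes this effect.

**Theorem 1.** *Let $\|\cdot\|=\|\cdot\|_p$ with $1\le p<2$, and let $\rho\ge1$ and $\kappa\ge96\cdot2^\rho$. Assume that*

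$$R:=\min\{\epsilon^{p-2},\,n^{2/p-1}\}\ge C .$$

*For every admissible $h$, there are a problem in $\mathcal P(\kappa,\rho)$ and a point $x_1\in\mathcal X$ such that every run from $x_1$ satisfies*

$$T_\epsilon\ge c_\rho\,\kappa^2\epsilon^{2-2\rho}R .$$

*The problem has three losses. When $\rho=1$, two hinge losses suffice.*

The bound holds on every sample path, so neither importance sampling nor clairvoyant stepsizes avoid it. The iterates stay in $\frac14\mathcal X$ during the slow phase, so the effect is unrelated to the boundary of the domain. The proof applies to any normed space containing an isometric copy of $\ell_p^n$, including $n\times n$ matrices with the nuclear or Schatten-$p$ norm.

### 3.2 General norms

Let $\mathsf d$ be the Banach–Mazur distance to Euclidean space. It is the least number for which some Euclidean norm $|\cdot|$ satisfies $\|x\|\le|x|\le\mathsf d\|x\|$ for all $x$.

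**Theorem 2.** *Assume that $\mathsf d\ge C$ and $\kappa\ge192$. For every admissible $h$, there are a problem in $\mathcal P(\kappa,1)$ and a point $x_1\notin\mathcal X^\star$ such that every run satisfies*

$$\operatorname{dist}(x_k,\mathcal X^\star)\ge\tfrac1{192}\operatorname{dist}(x_1,\mathcal X^\star)\quad\text{for all }k\le c\kappa^2\mathsf d^2 .$$

By Proposition 1(c) below, a quadratic $h$ reduces the distance by any constant factor in $O(\kappa^2\mathsf d^2\log\mathsf d)$ iterations. Non-quadratic divergences can thus improve on this by at most a logarithm.

A Banach space is isomorphic to a Hilbert space exactly when $\mathsf d$ is bounded over its finite-dimensional subspaces [10]. Combining this fact with Theorem 2 and Proposition 1(c) gives a characterization.

**Corollary 3.1.** *A Banach space is isomorphic to a Hilbert space if and only if there are $A<\infty$ and $q<1$ with the following property. Each finite-dimensional subspace has an admissible $h$, and a choice of models and stepsizes, for which*

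$$\mathbb E[\operatorname{dist}(x_k,\mathcal X^\star)^2]\le Aq^k\operatorname{dist}(x_1,\mathcal X^\star)^2$$

*for all $k$, all initial points and all problems in $\mathcal P(192,1)$.*

### 3.3 Divergences tailored to the initial point

One might hope to escape Theorem 1 by centering $h$ at $x_1$. This does not restore linear convergence, even for deterministic problems with a unique solution.

**Theorem 3.** *Let $p$ and $R\ge C$ be as in Theorem 1. Fix an initial point $x_1$, an admissible $h$, and a deterministic rule that chooses $\alpha_k$ from the values and subgradients observed so far. There are a problem in $\mathcal P(16,1)$ with one loss and one minimizer, and a selection of its subgradients, on which the truncated method has $T_\epsilon\ge c\sqrt R$.*

We do not know the exact exponent of $1/\epsilon$ for a prescribed initial point. For the truncated method in high dimensions, it lies between $(2-p)/2$ and $2-p$.

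## 4 Fast convergence on easy problems

We now show that Theorem 1 is tight, and that it fails once the divergence may move. In this section $\alpha_k=\infty$, the samples are i.i.d., and the models are any that satisfy (C.i)–(C.iv).

### 4.1 Fixed divergences

**Proposition 1.** *Consider any problem in $\mathcal P(\kappa,\rho)$ and any $x_1\in\mathcal X$.*

*(a) For the $\ell_p$ norm with $1<p<2$, the choice $h(x)=\|x\|_p^2/(2(p-1))$ gives*

$$\mathbb E[T_\epsilon]\le\frac{12\rho}{(p-1)(2\rho-p)}\,\kappa^2\epsilon^{p-2\rho}.$$

*(b) For the $\ell_1$ norm, there is an admissible $h$ with $\mathbb E[T_\epsilon]\le C\kappa^2\epsilon^{1-2\rho}\log(2n)$.*

*(c) For any norm and $\rho=1$, there is a quadratic $h$ with*

$$\mathbb E[\operatorname{dist}(x_{k+1},\mathcal X^\star)^2]\le\mathsf d^2\big(1-(\kappa\mathsf d)^{-2}\big)^k\operatorname{dist}(x_1,\mathcal X^\star)^2 .$$

Together with Theorem 1, this identifies the best performance of iteration (2).

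**Corollary 4.1.** *Fix $1<p<2$ and $\rho\ge1$. For $\kappa\ge96\cdot2^\rho$, all sufficiently small $\epsilon$, and $n\ge\epsilon^{-p}$,*

$$\inf_{h,\ \text{models},\ \text{stepsizes}}\ \ \sup_{\mathcal P(\kappa,\rho),\ x_1}\ \mathbb E[T_\epsilon]\asymp\kappa^2\epsilon^{p-2\rho},$$

*with constants depending only on $p$ and $\rho$.*

### 4.2 Moving divergences

Let $h_0$ be differentiable and 1-strongly convex on $\mathbb R^n$, with $0\le h_0(z)\le\frac\Theta2\|z\|^2$. We may take $\Theta=1/(p-1)$ for $\ell_p$ and $\Theta=O(\log(2n))$ for $\ell_1$.

Set $a_0=x_1$. In epoch $j=0,1,\dots$, run (2) from $a_j$ with $h=h_0(\cdot-a_j)$ for $N_j=\lceil4\kappa^2\Theta\,4^{j(\rho-1)}\rceil$ steps. Let $a_{j+1}$ be the average of the $N_j$ points at which models were built.

**Proposition 2.** *On every problem in $\mathcal P(\kappa,\rho)$, we have $\mathbb E[\operatorname{dist}(a_j,\mathcal X^\star)^2]\le4^{1-j}$. Hence mean squared distance $\epsilon^2$ requires $O(\kappa^2\Theta\log\frac1\epsilon)$ iterations if $\rho=1$, and $O_\rho(\kappa^2\Theta\epsilon^{2-2\rho})$ iterations if $\rho>1$.*

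For sharp problems in $\ell_1$ with $n=1/\epsilon$ and $\kappa$ a large constant, recentering thus needs $O(\log^2n)$ iterations. Every fixed divergence needs $\Omega(n)$ in the worst case.

## References

[1] Asi, H. and Duchi, J. C. (2019). Modeling simple structures and geometry for better stochastic optimization algorithms. In *AISTATS*.

[2] Asi, H. and Duchi, J. C. (2019). Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 29.

[3] Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). The rate of convergence of Bregman proximal methods: Local geometry versus regularity versus sharpness. *SIAM Journal on Optimization*, 34.

[4] Bauschke, H. H., Bolte, J., Chen, J., Teboulle, M., and Wang, X. (2019). On linear convergence of non-Euclidean gradient methods without strong convexity and Lipschitz gradient continuity. *Journal of Optimization Theory and Applications*, 182.

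[5] Bregman, L. M. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, 7.

[6] Ding, L. and Wang, A. L. (2023). Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. Preprint.

[7] D'Orazio, R., Loizou, N., Laradji, I., and Mitliagkas, I. (2023). Stochastic mirror descent: Convergence analysis and adaptive variants via the mirror stochastic Polyak stepsize. *Transactions on Machine Learning Research*.

[8] Dragomir, R.-A., Taylor, A. B., d'Aspremont, A., and Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 194.

[9] Gutiérrez, C. E. (2001). *The Monge–Ampère Equation*. Birkhäuser.

[10] Joichi, J. T. (1966). Normed linear spaces equivalent to inner product spaces. *Proceedings of the American Mathematical Society*, 17.

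[11] Juditsky, A. and Nesterov, Y. (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 4.

[12] Kunstner, F., D'Orazio, R., Portella, V. S., and Taylor, A. (2026). Mirror Polyak and a primal-dual lifting. *arXiv:2608.17252*.

[13] Kwapień, S. (1972). Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Mathematica*, 44.

[14] Levy, D. and Duchi, J. C. (2019). Necessary and sufficient geometries for gradient methods. *arXiv:1909.10455*.

[15] Malitsky, Y. and Posch, A. (2025). Entropic mirror descent for linear systems: Polyak's stepsize and implicit bias. Preprint.

[16] Peyré, G. (2026). Robust sublinear convergence rates for iterative Bregman projections. *arXiv:2602.01372*.

[17] Polyak, B. T. (1969). Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9.

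[18] Schöpfer, F. and Lorenz, D. A. (2019). Linear convergence of the randomized sparse Kaczmarz method. *Mathematical Programming*, 173.

[19] Srebro, N., Sridharan, K., and Tewari, A. (2011). On the universality of online mirror descent. *arXiv:1107.4080*.

## 5 Proofs of results from Section 3

All three theorems rest on the following property.

**Definition 5.1.** For $0<w\le L\le\frac1{16}$, the function $h$ is *$(L,w)$-anisotropic* if there are $x,u,v$ with

$$\|x\|\le\tfrac1{16},\qquad\|u\|=L,\qquad0<\|v\|\le w,\qquad\Delta_h(x;u)\le\Delta_h(x;v).$$

Convexity gives $\Delta_h(x;tu)\le t\Delta_h(x;u)$ for $t\in[0,1]$, so it suffices to find such a triple with $\|u\|\ge L$.

### 5.1 Every convex function is anisotropic

**Lemma 5.1.** *Let $d\ge2$, and let $g$ be differentiable and strictly convex on a neighborhood of $\{y\in\mathbb R^d:\|y\|_2\le202\sqrt d\}$. There are $x,u,v$ with $\Delta_g(x;u)\le\Delta_g(x;v)$ and*

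$$\|x\|_2\le200\sqrt d,\qquad\|u\|_2\le1,\qquad\|u\|_1\ge\sqrt d/60,\qquad0<\|v\|_1\le2 .$$

**Proof** After subtracting an affine function, we have $g\ge0=g(0)$. Let $M(r)=\max_{\|y\|_2\le r}g(y)$. We distinguish two cases according to how fast $M$ grows.

*Case 1: $M(r+d^{-1/2})\ge3M(r)$ for some $r\in[\sqrt d,200\sqrt d]$.* Let $y$ maximize $g$ on the sphere of radius $r+d^{-1/2}$. Put $x=ry/\|y\|_2$ and $v=y-x$. Then $\|v\|_1\le1$ and

$$\Delta_g(x;v)\ge g(y)-2M(r)\ge g(y)/3 .$$

Let $u_0$ be a vertex of the polytope $\{u:\langle u,x\rangle=0,\ \|u\|_\infty\le d^{-1/2}\}$. At least $d-1$ of its coordinates have magnitude $d^{-1/2}$, so $\|u_0\|_1\ge\sqrt d/2$. Since $\|x\pm u_0\|_2^2\le r^2+1\le\|y\|_2^2$, we have $\Delta_g(x;u_0)\le2g(y)$. Thus $u=u_0/6$ works.

*Case 2: there is no such $r$.* Rescale $g$ so that $M(\sqrt d)=1$. Then $M(200\sqrt d)\le3^{199d}\le e^{220d}$.

Let $\tilde g$ be the supremum of the tangent planes to $g$ at points with $\|y\|_2\le100\sqrt d$. This function is convex and nonnegative on $\mathbb R^d$, and equals $g$ on that ball. Its Euclidean Lipschitz constant is at most $M(200\sqrt d)/(100\sqrt d)\le e^{220d}/\sqrt d$.

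Let $G,G'$ be independent standard Gaussian vectors, and set $Q(\sigma)=\mathbb E[\tilde g(\sigma G)]$. The function $Q$ is convex, vanishes at $0$, and is smooth for $\sigma>0$, with $Q'\le e^{220d}$.

At a maximizer of $g$ on the ball of radius $\sqrt d$, the gradient points radially outward. Hence $\tilde g\ge1$ on a halfspace at Euclidean distance $\sqrt d$ from the origin, and

$$Q'(1)\ge Q(1)\ge\mathbb P(G_1\ge\sqrt d)\ge e^{-2d}.$$

Put $N=222d$ and $\sigma_j=(1+1/N)^{j/2}\in[1,2]$ for $0\le j\le N$. Because $Q'(\sigma_N)\le e^NQ'(\sigma_0)$, some $j<N$ satisfies $Q'(\sigma_{j+1})\le eQ'(\sigma_j)$. Write $\sigma=\sigma_j$ and define

$$Z=\sigma G,\qquad U=\sigma G'/\sqrt N,\qquad V=\sigma e_I,\qquad\mu=\sigma Q'(\sigma)/d\ge e^{-3d},$$

where $I$ is an independent uniform coordinate. Both $Z+U$ and $Z-U$ have the law of $\sigma_{j+1}G$, so

$$\mathbb E[\Delta_{\tilde g}(Z;U)]=2\big(Q(\sigma_{j+1})-Q(\sigma)\big)\le\frac\sigma N\,eQ'(\sigma)=\frac{e\mu}{222}. \tag{3}$$

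Next we bound the second difference in direction $V$ from below. Let $P(y)=\mathbb E[\tilde g(y+Z)]$. The heat equation gives $Q'(\sigma)=\sigma\sum_i\partial_{ii}P(0)$.

By convexity, $\partial_{ii}P$ is the convolution of a nonnegative measure with the density $\pi$ of $Z$. For $|t|\le\sigma$, this density satisfies

$$\pi(y+te_i)+\pi(y-te_i)\ge2e^{-1/2}\pi(y)\ge\pi(y).$$

Consequently,

$$\Delta_P(0;\sigma e_i)=\int_0^\sigma(\sigma-t)\big[\partial_{ii}P(te_i)+\partial_{ii}P(-te_i)\big]dt\ge\frac{\sigma^2}2\partial_{ii}P(0).$$

Averaging over $i$ gives $\mathbb E[\Delta_{\tilde g}(Z;V)]\ge\mu/2$.

It remains to discard atypical outcomes. Gaussian concentration gives $\mathbb P(\|Z\|_2>90\sqrt d)\le e^{-968d}$. Since $\Delta_{\tilde g}(Z;V)\le4e^{220d}$, this event contributes at most $\mu/4$ to the last expectation.

The Paley–Zygmund inequality gives $\mathbb P(\|G'\|_1\ge d/4)\ge(\sqrt{2/\pi}-\frac14)^2\ge0.3$. Markov's inequality gives $\mathbb P(\|G'\|_2>5\sqrt d)\le0.04$. Define

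$$\mathcal E=\{\|Z\|_2\le90\sqrt d,\ \|G'\|_1\ge d/4,\ \|G'\|_2\le5\sqrt d\}.$$

By independence, $\mathbb E[\Delta_{\tilde g}(Z;V)1_{\mathcal E}]\ge\mu/16$, which exceeds the bound (3). Some outcome in $\mathcal E$ therefore has $\Delta_{\tilde g}(Z;U)\le\Delta_{\tilde g}(Z;V)$. On $\mathcal E$, the required norm bounds hold and $\tilde g=g$ at all five points involved. □

**Lemma 5.2.** *Let $h$ be admissible.*

*(a) Under the conditions on $p$ and $R$ in Theorem 1, $h$ is $(L,\epsilon/86)$-anisotropic for some $L\ge\max\{192,c\sqrt R\}\,\epsilon$.*

*(b) For any norm with $\mathsf d\ge2$, $h$ is $(\mathsf dw/2,w)$-anisotropic for all sufficiently small $w$.*

**Proof** For (a), put $w=\epsilon/86$ and $d=\min\{n,\lfloor(2000w)^{-p}\rfloor\}$. For large $C$, we have $d\ge2$ and $d^{2/p-1}\ge R/48$.

Apply Lemma 5.1 to $g(y)=h(wy/2)$ on the first $d$ coordinates. The inequality $\|y\|_p\le d^{1/p-1/2}\|y\|_2$ shows that the ball in that lemma maps into $\frac1{16}\mathcal X$. Also $\|v\|_p\le\|v\|_1$ and $\|u\|_p\ge d^{1/p-1}\|u\|_1$. We obtain $L=wd^{1/p-1/2}/120$, which has the required size when $C$ is large.

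For (b), let $\omega$ be a smooth probability density supported in $\frac1{16}\mathcal X$. Set $P(y)=\int h(x+y)\omega(x)dx$ for $y$ near $0$. Strict convexity of $h$ makes $A=\nabla^2P(0)$ positive definite.

By the definition of $\mathsf d$, the largest and smallest values of $\|\cdot\|$ on $\{y:y^TAy=1\}$ have ratio at least $\mathsf d$. So there are $u,v$ with $\|u\|=\mathsf d/2$, $\|v\|=1$ and $u^TAu<v^TAv$. For small $w$,

$$\int\big[\Delta_h(x;wu)-\Delta_h(x;wv)\big]\omega(x)dx=w^2(u^TAu-v^TAv)+o(w^2)<0 .$$

The integrand is therefore negative at some $x$. □

### 5.2 From anisotropy to slow convergence

We first turn the inequality between second differences into a long, thin Bregman ball.

**Lemma 5.3.** *Let $h$ be admissible and $(L,w)$-anisotropic. There are $x_0\in\frac18\mathcal X$, $a>0$ and $\zeta$ with $\|\zeta\|_*=1$ such that the set $\Sigma=\{z\in\mathcal X-x_0:D_h(x_0+z,x_0)\le a\}$ satisfies*

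$$\max_{z\in\Sigma}\|z\|=L\qquad\text{and}\qquad\max_{z\in\Sigma}|\langle\zeta,z\rangle|\le43w .$$

**Proof** Take $x,u,v$ from Definition 5.1. Let $\ell_\pm$ be the tangent planes to $h$ at $x\pm v$, and define

$$\theta=h'(x+v)-h'(x-v),\qquad A=\langle\theta,v\rangle>0,\qquad J=h-\tfrac12(\ell_++\ell_-).$$

Since $h\ge\max\{\ell_+,\ell_-\}$, we have $J\ge\frac12|\ell_+-\ell_-|$. Direct calculation gives $2J(x)=A-\Delta_h(x;v)$. Hence $J(x)\le A/2$ and

$$J(x+u)+J(x-u)=\Delta_h(x;u)+2J(x)\le A .$$

Let $x_0$ minimize $J(y)+8A\|y-x\|$ over $\mathcal X$. Then $J(x_0)\le A/2$ and $\|x_0-x\|\le\frac1{16}$. In particular $x_0$ is interior, so $\|J'(x_0)\|_*\le8A$. It follows that

$$|D_h(y,x_0)-J(y)|\le10A\quad\text{for all }y\in\mathcal X .$$

One of the points $x\pm u$ is at distance at least $L$ from $x_0$, and $D_h(\cdot,x_0)$ increases strictly along rays from $x_0$. Therefore

$$a:=\min_{\|z\|=L}D_h(x_0+z,x_0)\in(0,11A],$$

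and this choice gives $\max_{z\in\Sigma}\|z\|=L$.

On $x_0+\Sigma$ we have $J\le21A$, and so $|\ell_+-\ell_-|\le42A$. At $x_0$ we have $|\ell_+-\ell_-|\le A$. Subtracting gives $|\langle\theta,z\rangle|\le43A\le43w\|\theta\|_*$ on $\Sigma$. Take $\zeta=\theta/\|\theta\|_*$. □

We also record the form of a truncated step. Suppose that the model is $[\ell]_+$, where $\ell$ is affine, positive at $x_k$, and negative somewhere in $\mathcal X$. Then

$$x_{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\{\lambda\ell(x)+D_h(x,x_k)\}\ \text{ for some }\lambda\in[0,\infty),\qquad\ell(x_{k+1})\ge0 . \tag{4}$$

The first claim follows from the subdifferential sum rule, or from Lagrange duality when $\alpha_k=\infty$. If the second failed, a small move toward $x_k$ would keep the model at zero and decrease the divergence.

**Lemma 5.4.** *Let $h$ be admissible and $(L,\epsilon/86)$-anisotropic, with $L\ge192\epsilon$. Let $\kappa\ge96\cdot2^\rho$. There are a problem in $\mathcal P(\kappa,\rho)$ and a point $x_1$ with $\operatorname{dist}(x_1,\mathcal X^\star)\le192\epsilon$ such that every run has $T_\epsilon\ge c_\rho\kappa^2\epsilon^{-2\rho}L^2$.*

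**Proof** Take $x_0,a,\zeta,\Sigma$ from Lemma 5.3. We write $z=x-x_0$ and $H(z)=D_h(x_0+z,x_0)/a$. Thus $\Sigma=\{H\le1\}$, and $|\langle\zeta,z\rangle|\le\epsilon/2$ on $\Sigma$.

Choose a unit vector $\hat u$ with $L\hat u\in\Sigma$, and a functional $\xi$ with $\|\xi\|_*=\langle\xi,\hat u\rangle=1$. Set

$$\gamma=\frac{192(384\epsilon)^{\rho-1}}\kappa\le1,\qquad\delta=6\gamma\epsilon\le\frac L{32},\qquad\tau=\frac1{4\epsilon}.$$

*Step 1: a channel of small area.* For $\sigma\in[0,L/2]$ and $t\in[0,\tau]$, define the partial Legendre transform

$$\phi(\sigma,t)=\min\{H(z)-t\langle\zeta,z\rangle:z\in\Sigma,\ \langle\xi,z\rangle=\sigma\}.$$

It is convex in $\sigma$ and $(\epsilon/2)$-Lipschitz in $t$. We have $|t\langle\zeta,z\rangle|\le\frac18$ on $\Sigma$, and $H(\sigma\hat u)\le\frac12$. Hence $-\frac18\le\phi\le\frac58$, and every minimizer has $H\le\frac34$.

If $z\in\Sigma$ satisfies $\langle\xi,z\rangle=\sigma$ and $H'(z)=m\xi+t\zeta$, then $z$ is such a minimizer, and

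$$H(z)\le\tfrac34,\qquad m\in\partial_\sigma\phi(\sigma,t). \tag{5}$$

On $[L/16,7L/16]$, the slopes of $\phi(\cdot,t)$ have magnitude at most $12/L$. Place at least $L/(8\delta)$ consecutive grid points with spacing $2\delta$ in $[L/8,3L/8]$. For each $t$, the second differences at these points telescope to at most $48\delta/L$. Hence, for some grid point $\sigma_0$, the function

$$E(t):=\phi(\sigma_0+2\delta,t)+\phi(\sigma_0-2\delta,t)-2\phi(\sigma_0,t)\ge0$$

satisfies

$$\int_0^\tau E(t)\,dt\le384\,\tau\delta^2/L^2 . \tag{6}$$

Let $\bar m(t)$ be the slope of the chord of $\phi(\cdot,t)$ over $[\sigma_0-2\delta,\sigma_0+2\delta]$. By convexity, the graph lies at most $E(t)$ below this chord. Therefore

$$|m-\bar m(t)|\le E(t)/\delta\quad\text{whenever }|\sigma-\sigma_0|\le\delta\text{ and }m\in\partial_\sigma\phi(\sigma,t). \tag{7}$$

Moreover, $E$ is $2\epsilon$-Lipschitz and $\bar m$ is $\epsilon/(4\delta)$-Lipschitz.

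*Step 2: the problem.* For $s\in\{\pm1\}$, define

$$\ell_s(x)=\gamma\big(2\epsilon-\langle\zeta,z\rangle\big)+s\big(\langle\xi,z\rangle-\sigma_0\big),$$

and let $K=\{x\in\mathcal X:\ell_1(x)\le0,\ \ell_{-1}(x)\le0\}$. Let $S$ be uniform on $\{-1,0,1\}$, with losses

$$f(x;\pm1)=\tfrac12[\ell_{\pm1}(x)]_+,\qquad f(x;0)=[\operatorname{dist}(x,K)-192\epsilon]_+ .$$

Let $z_1$ attain $\phi(\sigma_0,0)$, and start at $x_1=x_0+z_1$.

To check growth, choose a unit vector $q$ with $\langle\zeta,q\rangle=1$, and put $q'=q-\langle\xi,q\rangle\hat u$. Then $\|q'\|\le2$ and $\langle\xi,q'\rangle=0$. Since $|\langle\zeta,\hat u\rangle|\le\epsilon/(2L)$, we also have $\langle\zeta,q'\rangle\ge\frac12$.

Thus $x_1+q'/4$ lies in the interior of $\mathcal X$, and $\ell_{\pm1}\le-\gamma/16$ there. Moving from any $x\in\mathcal X$ toward this point shows that

$$\operatorname{dist}(x,K)\le\frac{32}\gamma\max\{\ell_1(x),\ell_{-1}(x),0\}. \tag{8}$$

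The losses are convex and 1-Lipschitz, and $\mathcal X^\star=K\ne\emptyset$. Writing $r=\operatorname{dist}(x,K)\le2$, we obtain

$$F(x)\ge\gamma r/192+[r-192\epsilon]_+/3\ge r^\rho/\kappa .$$

For the last inequality, use the first term when $r\le384\epsilon$ and the second otherwise. So the problem belongs to $\mathcal P(\kappa,\rho)$. When $\rho=1$ the first term always suffices, and we may omit $f(\cdot;0)$.

Adding the two constraints shows that $\langle\zeta,z\rangle\ge2\epsilon$ on $K$. Every point of $x_0+\Sigma$ is therefore at distance more than $\epsilon$ from $\mathcal X^\star$.

*Step 3: the iterates stay in the channel.* Call $x$ *trapped at level $t\in[0,\tau]$* if

$$z\in\Sigma,\qquad H'(z)=m\xi+t\zeta\ \text{ for some }m,\qquad\ell_{\pm1}(x)\le\delta .$$

A trapped point has $|\langle\xi,z\rangle-\sigma_0|\le\delta$, so (5) and (7) apply to it. It also has $f(x;0)=0$, by (8). The optimality condition for $z_1$ shows that $x_1$ is trapped at level $0$.

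Suppose that $x_k$ is trapped at level $t<\tau$, with coefficient $m$. If the sampled loss vanishes at $x_k$, then $x_{k+1}=x_k$. Otherwise $S_k=s\in\{\pm1\}$ and $\ell_s(x_k)>0$. Conditions (C.i)–(C.iv) then force the model to equal $\frac12[\ell_s]_+$. Define the continuous path

$$x(\lambda)=\operatorname*{argmin}_{x\in\mathcal X}\{a\lambda\ell_s(x)+D_h(x,x_k)\}.$$

By (4), $x_{k+1}=x(\lambda_k)$ for some $\lambda_k\ge0$. Since $\ell_s(x(\lambda))$ is nonincreasing in $\lambda$, it lies in $[0,\delta]$ for $\lambda\le\lambda_k$.

We claim that $x(\lambda)$ is trapped at level $t+\gamma\lambda$ for all $\lambda\le\bar\lambda:=\min\{\lambda_k,(\tau-t)/\gamma\}$. Whenever $z(\lambda)\in\Sigma$, the constraint $\mathcal X$ is inactive, and so

$$H'(z(\lambda))=(m-s\lambda)\xi+(t+\gamma\lambda)\zeta .$$

At such a point we also have $\ell_{-s}=2\gamma(2\epsilon-\langle\zeta,z\rangle)-\ell_s\le\delta$. The point is therefore trapped, and (5) gives $H(z(\lambda))\le\frac34$.

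Thus the continuous function $\lambda\mapsto H(z(\lambda))$ takes no value in $(\frac34,1]$ on $[0,\bar\lambda]$. The path cannot leave $\Sigma$, which proves the claim.

*Step 4: the level rises slowly.* Put $\eta=\gamma\bar\lambda$. Apply (7) at $x(0)$ and at $x(\bar\lambda)$, and use the Lipschitz bounds on $E$ and $\bar m$. For every $t'\in[t,t+\eta]$,

$$\bar\lambda\le\frac{E(t)+E(t+\eta)}\delta+|\bar m(t+\eta)-\bar m(t)|\le\frac{2E(t')}\delta+\frac{9\epsilon\eta}{4\delta}=\frac{2E(t')}\delta+\frac38\bar\lambda .$$

Hence $\eta\le4\gamma E(t')/\delta$. Integrating over $t'$ gives

$$\eta^2\le\frac{4\gamma}\delta\int_t^{t+\eta}E(t')\,dt' .$$

If the level never reaches $\tau$, then $T_\epsilon=\infty$. Otherwise it first does so during some step $N$. The points $x_1,\dots,x_N$ are trapped, so $T_\epsilon\ge N$. The $N$ increments $\eta$ partition $[0,\tau]$. By Cauchy–Schwarz and (6),

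$$\tau^2\le N\cdot\frac{4\gamma}\delta\cdot\frac{384\,\tau\delta^2}{L^2},\qquad\text{that is,}\qquad N\ge\frac{L^2}{36864\,\gamma^2\epsilon^2}.$$

Substituting the value of $\gamma$ proves the lemma. □

### 5.3 Proofs of Theorems 1 and 2

Theorem 1 follows from Lemmas 5.2(a) and 5.4, because $L^2\ge c\epsilon^2R$.

For Theorem 2, take a small $w$ in Lemma 5.2(b) and put $\epsilon=86w$. Then $L=\mathsf d\epsilon/172\ge192\epsilon$ when $C$ is large. Lemma 5.4 with $\rho=1$ gives an initial distance of at most $192\epsilon$, and a distance above $\epsilon$ for the first $c\kappa^2\mathsf d^2$ iterates. □

### 5.4 Proof of Theorem 3

By Lemma 5.2(a), there are $x^\circ,u,v$ as in Definition 5.1 with $\|v\|\le\epsilon$ and $\|u\|=L\ge\max\{192,c\sqrt R\}\epsilon$. Choose $\xi$ with $\|\xi\|_*=1$ and $\langle\xi,u\rangle=L$.

For a point $x^\star$ within distance $3\epsilon$ of $x^\circ$, to be chosen below, let $f=\frac12\max\{f_0,f_1\}$, where

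$$f_0(x)=|\langle\xi,x-x^\circ\rangle|+\tfrac14(\|x-x^\circ\|-15\epsilon),\qquad f_1(x)=|\langle\xi,x-x^\star\rangle|+\tfrac18\|x-x^\star\| .$$

Since $f_0(x^\star)\le0$, this problem lies in $\mathcal P(16,1)$ and has the unique minimizer $x^\star$. We select subgradients of each piece by a fixed rule, in the form $\pm\xi+b$ with $\|b\|_*\le\frac14$. For $f$, we return half the selected subgradient of an active piece.

*Choosing the minimizer.* When $\|x-x^\circ\|>60\epsilon$, we have $f_0(x)>f_1(x)$ for every allowed $x^\star$. The run is therefore independent of $x^\star$ up to and including the first iterate $x_j$ with $\|x_j-x^\circ\|\le60\epsilon$. If there is no such iterate, then $T_\epsilon=\infty$. Otherwise set

$$A=D_h(x^\circ+v,x_j)+D_h(x^\circ-v,x_j)=\Delta_h(x^\circ;v)+2D_h(x^\circ,x_j)>0 .$$

One of the points $x^\circ\pm v$ lies outside the closed convex set $\Gamma=\{x:D_h(x,x_j)\le A/4\}$. Separate that point from $\Gamma$ by a unit functional, and move it a distance $2\epsilon$ along a unit vector on which the functional equals one. This gives an allowed $x^\star$ with $\operatorname{dist}(x^\star,\Gamma)\ge2\epsilon$.

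*Each step is short.* Let $g_k=2f'(x_k)$. By (4), the point $x_{k+1}$ minimizes $\lambda_k\langle g_k,x\rangle+D_h(x,x_k)$ for some $\lambda_k\ge0$. The linearization of $f$ at $x_k$ is nonnegative at $x_{k+1}$ and nonpositive at $x^\star$, so $\langle g_k,x_{k+1}-x^\star\rangle\ge0$. The three-point inequality for Bregman divergences now gives

$$D_h(y,x_{k+1})\le D_h(y,x_k)+\lambda_k\langle g_k,y-x^\star\rangle\quad\text{for all }y\in\mathcal X . \tag{9}$$

With $\Lambda_k=\sum_{i=j}^{k-1}\lambda_i$, summing yields

$$D_h(y,x_k)-D_h(y,x_j)\le2\Lambda_k\|y-x^\star\| . \tag{10}$$

Because $|\langle g_k,u\rangle|\ge3L/4$, one of the points $y=x^\circ\pm u$ has $\langle g_k,y-x^\star\rangle\le-L/2$. Apply (9) at this point, and then (10) at $x^\circ$, to get

$$\lambda_kL/2\le D_h(y,x_k)\le\Delta_h(x^\circ;u)+2D_h(x^\circ,x_k)\le A+12\epsilon\Lambda_k .$$

Thus $\lambda_k\le4A/L$ as long as $\Lambda_k\le A/(12\epsilon)$.

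*Many steps are needed.* Suppose that $\|x_k-x^\star\|\le\epsilon$. Then $k>j$ and $x_k\notin\Gamma$. The function $\psi(y)=D_h(y,x_k)-D_h(y,x_j)$ is affine, with $\psi(x_j)\ge0$ and $\psi(x_k)<-A/4$.

The point $y=2x_j-x_k$ therefore has $\psi(y)>A/4$. It lies within $127\epsilon$ of $x^\star$, and hence in $\mathcal X$. Inequality (10) gives $\Lambda_k>A/(1016\epsilon)$. Every increment until this threshold is crossed is at most $4A/L$, so

$$T_\epsilon\ge L/(4064\epsilon)\ge c\sqrt R . \qquad\square$$

## 6 Proofs of results from Section 4

Both propositions use the projection case of [1, Lemma 4.1]. Let $h$ be 1-strongly convex and $\alpha_k=\infty$. The zero set of the model contains $\mathcal X^\star$ almost surely. The model also dominates a linearization whose slope has dual norm at most one, so $\|x_{k+1}-x_k\|\ge f(x_k;S_k)$.

The Pythagorean inequality for Bregman projections gives

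$$D_h(x^\star,x_{k+1})\le D_h(x^\star,x_k)-\tfrac12f(x_k;S_k)^2\quad\text{for all }x^\star\in\mathcal X^\star .$$

Write $V_k=\min_{x^\star\in\mathcal X^\star}D_h(x^\star,x_k)$ and $r_k=\operatorname{dist}(x_k,\mathcal X^\star)$, and let $\mathcal F_{k-1}$ denote the history before step $k$. By Jensen's inequality and the growth condition,

$$\mathbb E[V_{k+1}\mid\mathcal F_{k-1}]\le V_k-r_k^{2\rho}/(2\kappa^2). \tag{11}$$

### 6.1 Proof of Proposition 1

For (a), the function $h$ is 1-strongly convex in $\ell_p$ [1, Section 2]. We first bound its divergence from above. Hölder continuity of the derivative of $|\cdot|^p$ gives

$$|b|^p\le|a|^p+p\operatorname{sign}(a)|a|^{p-1}(b-a)+2|b-a|^p .$$

Sum this over coordinates, and use $\|y\|_p^p-\|x\|_p^p\ge p\|x\|_p^{p-1}(\|y\|_p-\|x\|_p)$. For $x,y\in\mathcal X$, we obtain

$$2(p-1)D_h(y,x)\le(\|y\|_p-\|x\|_p)^2+\tfrac4p\|x\|_p^{2-p}\|y-x\|_p^p\le6\|y-x\|_p^p . \tag{12}$$

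Hence $V_k\le Ar_k^p$ with $A=3/(p-1)$. Define the concave increasing function

$$\Psi(V)=\int_0^V\frac{dv}{\max\{\epsilon^{2\rho},(v/A)^{2\rho/p}\}}\le\frac{2\rho}{2\rho-p}A\epsilon^{p-2\rho}.$$

When $r_k>\epsilon$, we have $\Psi'(V_k)\ge r_k^{-2\rho}$. Concavity and (11) then give

$$\mathbb E[\Psi(V_{k+1})\mid\mathcal F_{k-1}]\le\Psi(V_k)-1/(2\kappa^2).$$

Summing up to time $T_\epsilon$ shows that $\mathbb E[T_\epsilon]\le2\kappa^2\sup\Psi$, which is (a).

For (b), let $q=1+1/\log(8n)$, so that $\|x\|_q\le\|x\|_1\le e\|x\|_q$. The function $h(x)=e^2\|x\|_q^2/(2(q-1))$ is 1-strongly convex in $\ell_1$. By (12), it satisfies $D_h(y,x)\le6e^2\log(8n)\|y-x\|_1$ on $\mathcal X$. Repeat the argument above with $p=1$ and $A=6e^2\log(8n)$.

For (c), take $h=\frac12|\cdot|^2$ with $\|\cdot\|\le|\cdot|\le\mathsf d\|\cdot\|$. Then $r_k^2\le2V_k\le\mathsf d^2r_k^2$, and (11) gives $\mathbb E[V_{k+1}]\le(1-(\kappa\mathsf d)^{-2})\mathbb E[V_k]$. Iterating proves the claim. □

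### 6.2 Proof of Proposition 2

Put $b_j=\mathbb E[\operatorname{dist}(a_j,\mathcal X^\star)^2]$, so that $b_0\le4$. Since $h_0$ and its gradient vanish at the origin, epoch $j$ starts with $\mathbb E[V]\le\Theta b_j/2$. Summing (11) over the epoch gives $\sum_k\mathbb E[r_k^{2\rho}]\le\kappa^2\Theta b_j$.

Convexity of the distance and Jensen's inequality then yield

$$b_{j+1}\le(\kappa^2\Theta b_j/N_j)^{1/\rho}.$$

By the choice of $N_j$, the bound $b_j\le4^{1-j}$ implies $b_{j+1}\le4^{-j}$. The iteration counts follow by summing $N_j$ over $j<\lceil\log_2(2/\epsilon)\rceil$. □
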